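# Exact Laplace Mechanism with Decoder Privacy via Three Quantizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many dithered quantizers are needed to produce Laplace noise exactly while keeping the data private from a decoder that knows the dither. The dyadic mechanism of Shahmiri, Ling and Li chooses at random among infinitely many. For scalar data we show that three are enough, with step sizes in the ratio $1:2^{1/3}:2^{2/3}$, and that the metric privacy parameter against the decoder can be arbitrarily close to that of the Laplace mechanism. With two, no finite parameter is possible, whatever the step sizes and the encoder. In every dimension $n\ge2$, and for every norm, the answer drops to exactly two. For the planar Laplace mechanism, a square grid and its rotation by $45^\circ$ suffice. The scalar mechanism also gives a fixed-length code for bounded data, whose length is within an additive constant of the optimum over all mechanisms.

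## 1. Introduction

The Laplace mechanism [2] releases the data plus a noise with density proportional to $e^{-\epsilon\|z\|}$. It is the basic example of metric privacy [3]. With the Euclidean norm on the plane it gives geo-indistinguishability [4], and with a general norm it is known as the $K$-norm mechanism [5].

Shahmiri, Ling and Li [1] showed that, for the $\ell_1$ norm, finitely many bits suffice to convey its output without distortion. In their dyadic quantized Laplace (DQL) mechanism, shared randomness selects a dither and one of the step sizes $\delta_0,\delta_0/2,\delta_0/4,\ldots$. The user adds a local noise and quantizes with the selected step. The database, which sees only the output, gets the privacy parameter $\epsilon$. The decoder, which also sees the shared randomness, gets $\ell\epsilon$ for any chosen $\ell>1$.

DQL has no finest step size, so infinitely many symbols are needed to cover even a bounded range of outputs. Truncation cannot repair this. Finitely many commensurable steps force the Fourier transform of the noise to have zeros (Lemma 5), and that of the Laplace density has none. We therefore ask: *can finitely many quantizers do the job, and if so, how many?* The answer does not depend on $\ell\in(1,\infty)$.

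- **Scalar data:** three quantizers are necessary and sufficient.
- **Vector data:** two lattice quantizers are necessary and sufficient, for every norm on $\mathbb R^n$ with $n\ge2$.
- **Role of decoder privacy:** two scalar quantizers already give exact Laplace noise. The third is needed only for metric privacy against the decoder.
- **Communication cost:** for data in $[0,b]$ and $\ell\le2$, the three quantizers give a code with $O(1+\epsilon b/(\ell-1))$ symbols. No mechanism improves on this by more than a constant factor.

Randomized quantizers with an exact error distribution were constructed in [6, 7]. For Laplace noise they draw on a continuum of quantizers, and they do not provide decoder privacy. The Poisson private representation [8] simulates any mechanism exactly, and so covers every norm. It uses an infinite random codebook, and its metric privacy guarantee is weaker than the original by a factor greater than $2$ [8, Theorem 4.7]. For discrete data, one can postprocess the discrete Laplace mechanism [9], or use a fixed number of shared samples when the alphabet is finite [10]. To our knowledge, no finite family of quantizers was known to give exact Laplace noise on real-valued data. Our vector mechanism includes the Euclidean case, which [1] proposed as future work, for every $\ell>1$.

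**Remark 1.** The construction reduces to writing a periodic function as a sum of differences along incommensurable directions. Meisters and Schmidt [13] studied such equations in $L^2$, whereas privacy requires Lipschitz solutions. We solve the equation by the dyadic averaging that Marks and Unger [11, Section 4] used to build bounded flows for circle squaring. Their proof of convergence uses Laczkovich's discrepancy estimate [12], which asks for more than $2n$ random translations [11, Lemma 2.1]. A second lattice supplies only $n$ translations, so we prove a different estimate that exploits log-concavity.

### Notations

We write $|z|$ for the Euclidean norm, $\mathrm{Lip}$ for the Euclidean Lipschitz constant, and $\hat g(\xi)=\int g(z)e^{-2\pi i\xi\cdot z}dz$. Let

$$\tau_vg(z)=g(z+v),\qquad D_yg(z)=g(z+y)+g(z-y)-2g(z).$$

The $\ell_\infty$ distance from $\theta\in\mathbb R^q$ to $\mathbb Z^q$ is $\langle\theta\rangle$. The letters $c,C$ denote positive absolute constants that may change from line to line.

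## 2. Preliminaries

### 2.1 Differential Privacy

Fix a norm $\|\cdot\|$ on $\mathbb R^n$, and let $d(x,x')=\|x-x'\|$.

**Definition 2** ($\epsilon\cdot d$-privacy [3]). A randomized map $\mathcal A$ is $\epsilon\cdot d$-*private* if $\mathbb P(\mathcal A(x)\in\mathcal S)\le e^{\epsilon d(x,x')}\mathbb P(\mathcal A(x')\in\mathcal S)$ for all $x,x'$ and all measurable $\mathcal S$.

We call a density $f$ *admissible* if $\ln f$ is concave and $\epsilon$-Lipschitz with respect to $\|\cdot\|$. A *corner* is a point where $f$ is not differentiable. The Laplace density $f(z)\propto e^{-\epsilon\|z\|}$ is admissible and has a corner at $0$.

By John's theorem [15], we may choose linear coordinates in which

$$|z|/\sqrt n\le\|z\|\le|z|,$$

and we do so throughout. In the proofs we also rescale so that $\epsilon=1$. For admissible $f$, a supergradient $p$ of $\ln f$ at $z$ then satisfies $|p|\le1$ and $f(z\pm y)\le f(z)e^{\pm p\cdot y}$. Hence

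$$D_yf\le2(\cosh|y|-1)f\le2|y|^2f\qquad\text{for }|y|\le1.\tag{1}$$

Like every log-concave density, $f$ has exponentially decaying tails.

### 2.2 Dithered Lattice Quantization

For a full-rank lattice $\Lambda$, define the periodization

$$P_\Lambda g(z)=\det(\Lambda)\sum_{\lambda\in\Lambda}g(z+\lambda).$$

Its Fourier coefficients are $\hat g(\xi)$, for $\xi$ in the dual lattice $\Lambda^*$. A density $g$ *tiles with* $\Lambda$ if $P_\Lambda g\equiv1$. In the dithering literature these are called Nyquist densities [14, 7]. The error of an ordinary subtractively dithered quantizer, which is uniform on a cell, is an example.

## 3. Problem Formulation

We use the setting of [1] and count the lattices on which the decoder reconstructs.

**Definition 3.** A $k$-*quantizer mechanism* has full-rank lattices $\Lambda_1,\ldots,\Lambda_k\subset\mathbb R^n$. The shared randomness $S$, whose law does not depend on the data, determines an index $T\in\{1,\ldots,k\}$ and a dither $U\in\mathbb R^n$. Given data $x$, the user sends $M\in\Lambda_T$ with probabilities $p(m|x,S)$. The decoder outputs $\hat X=M+U$.

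The mechanism *realizes* $f$ if $\hat X-x$ has density $f$ for every $x\in\mathbb R^n$. It has *decoder privacy* $\ell\epsilon$ if the map $x\mapsto(S,M)$ is $\ell\epsilon\cdot d$-private.

The encoder and the joint law of $(T,U)$ are unrestricted. DQL has this form with $k=\infty$. Our main result follows from Theorems 6 and 9.

**Theorem 4.** *Let $1<\ell<\infty$. Let $f$ be the Laplace density of any norm on $\mathbb R^n$, or more generally any admissible density with a corner. The least $k$ for which a $k$-quantizer mechanism realizes $f$ with decoder privacy $\ell\epsilon$ is*

$$k=3\ \text{ if }n=1,\qquad\qquad k=2\ \text{ if }n\ge2.$$

## 4. Quantized Tiling Mechanism

Write $P_t=P_{\Lambda_t}$. Suppose that $f=\frac1k\sum_tf_t$, where each density $f_t$ tiles with $\Lambda_t$. The *quantized tiling mechanism* takes $T$ uniform, $U$ uniform on a fundamental cell of $\Lambda_T$, and

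$$p(m|x,T,U)=\det(\Lambda_T)\,f_T(m+U-x).\tag{2}$$

These probabilities sum to one because $f_T$ tiles. This extends the piecewise linear mechanism of [1]. The second part of the next lemma shows that arbitrary encoders lead to the same kind of decomposition.

**Lemma 5.** *Let $f$ be a density such that $\ln f$ is Lipschitz.*

*(a) The mechanism (2) realizes $f$. It has decoder privacy $\ell\epsilon$ if each $\ln f_t$ is $\ell\epsilon$-Lipschitz with respect to $\|\cdot\|$.*

*(b) If any $k$-quantizer mechanism realizes $f$ with decoder privacy $\ell\epsilon$, then $f=\sum_tg_t$, where $g_t\ge0$, each $P_tg_t$ is constant, and $g_t(z)\le e^{\ell\epsilon\|z-z'\|}g_t(z')$ for all $z,z'$. In particular, $\hat g_t$ vanishes on $\Lambda_t^*\setminus\{0\}$.*

*Proof.* (a) The density of $(T,U,M)$ at $(t,u,m)$ is $f_t(m+u-x)/k$. For each $t$, the map $(u,m)\mapsto m+u$ is a bijection onto $\mathbb R^n$. Both claims follow.

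(b) Outside a null set of $S$, privacy gives $p(m|x,S)\le e^{\ell\|x-x'\|}p(m|x',S)$ for all $m$ and all rational $x,x'$. Extending by continuity gives a version of $p$ for which this holds for all $x,x'$.

Let the data $X$ have density $\pi_a(x)\propto e^{-a\|x\|}$, where $0<a<1$. On the event $T=t$, the error $\hat X-X$ has the subprobability density

$$g_{t,a}(z)=\mathbb E\Big[\mathbf 1\{T=t\}\sum_{m\in\Lambda_t}\pi_a(m+U-z)\,p(m\,|\,m+U-z,S)\Big].$$

Thus $g_{t,a}(z)\le e^{(\ell+a)\|z-z'\|}g_{t,a}(z')$ and $\sum_tg_{t,a}=f$. Substituting $\nu=m-\lambda$ and summing over $m$ first, we obtain

$$\sum_{\lambda\in\Lambda_t}g_{t,a}(z+\lambda)=\mathbb E\Big[\mathbf 1\{T=t\}\sum_{\nu\in\Lambda_t}\pi_a(\nu+U-z)\Big].$$

The right side changes by a factor of at most $e^{a\|z-z'\|}$ between $z$ and $z'$.

By the Arzelà–Ascoli theorem, $g_{t,a}\to g_t$ locally uniformly along some sequence $a\to0$. Since $g_{t,a}\le f$ and $P_tf<\infty$, the lattice sums converge as well. Their limit is constant. ∎

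## 5. Necessary Number of Quantizers

For two step sizes, the two sets of Fourier zeros in Lemma 5 come within $O(1/\xi)$ of each other at arbitrarily large frequencies $\xi$. This is just close enough to rule out a corner.

**Theorem 6.** *Let $f$ be admissible with a corner, and let $\ell<\infty$. A $k$-quantizer mechanism that realizes $f$ with decoder privacy $\ell\epsilon$ has $k\ge2$. If $n=1$, it has $k\ge3$.*

*Proof.* At a corner $z_0$, the function $\ln f$ has two distinct supergradients $p,p'$. For $y=s(p'-p)$ and $s\downarrow0$,

$$D_yf(z_0)\le f(z_0)\big(e^{p\cdot y}+e^{-p'\cdot y}-2\big)=-sf(z_0)|p-p'|^2+O(s^2).$$

By (1), the other terms of $D_yP_\Lambda f(z_0)$ sum to at most $O(s^2)$. So $P_\Lambda f$ is not constant for any lattice, and Lemma 5 excludes $k=1$.

Now let $n=1$ and $\Lambda_t=\delta_t\mathbb Z$ for $t=1,2$. Take $f=g_1+g_2$ from Lemma 5, and let $\varphi_t=\widehat{g_t'}$. Then $\varphi_t$ vanishes on $\mathbb Z/\delta_t$. Since $|g_t'|\le\ell f$, the function $zg_t'(z)$ is integrable. The Riemann–Lebesgue lemma gives $\varphi_t'(\xi)\to0$ as $|\xi|\to\infty$.

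By Dirichlet's approximation theorem, there are $\xi_s\in\mathbb Z/\delta_1$ and $\xi_s'\in\mathbb Z/\delta_2$ with $\xi_s\to\infty$ and $|\xi_s-\xi_s'|=O(1/\xi_s)$. If the steps are commensurable, we take $\xi_s=\xi_s'$. For each fixed integer $j\ne0$,

$$\widehat{f'}(j\xi_s)=\varphi_2(j\xi_s)-\varphi_2(j\xi_s')=o(1/\xi_s).$$

Hence $\widehat{f''}(j\xi_s)\to0$. For the Laplace density this is already a contradiction, because $\widehat{f''}(\xi)=-4\pi^2\xi^2/(1+4\pi^2\xi^2)\to-1$.

In general, $f''=((\ln f)')^2f-\mu$ as distributions, where $\mu=-f\,d(\ln f)'$ is a finite positive measure with an atom at $z_0$. The first term is integrable, so $\hat\mu(j\xi_s)\to0$ for every $j\ne0$. The Fejér kernel $K_J(\theta)=\sum_{|j|<J}(1-|j|/J)e^{2\pi ij\theta}$ is nonnegative and has $K_J(0)=J$. Therefore

$$J\mu(\{z_0\})\le\int K_J\big(\xi_s(z-z_0)\big)\,d\mu(z)\longrightarrow\mu(\mathbb R)\qquad(s\to\infty).$$

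This fails for large $J$. ∎

Without log-concavity, the number of quantizers can be infinite.

**Proposition 7.** *There is a density $f$ on $\mathbb R$, with $\ln f$ being $\epsilon$-Lipschitz, that no $k$-quantizer mechanism realizes with decoder privacy $\ell\epsilon$, for any finite $k$ and $\ell$.*

*Proof.* Let $\mathcal O$ be a dense open set of finite measure. Set $(\ln f)'(z)=1$ on $\mathcal O$ and $(\ln f)'(z)=-\mathrm{sgn}(z)$ elsewhere. Then $\ln f(z)=-|z|+O(1)$, so $f$ can be normalized.

Suppose $f=\sum_tg_t$ as in Lemma 5. Adding a zero term if necessary, assume $k\ge2$. Let $\nu_t$ be uniform on $\{0,\delta_t,\ldots,(N-1)\delta_t\}$, and let $\nu=\nu_1*\cdots*\nu_k$. Almost everywhere, $\sum_jg_t'(z-j\delta_t)=0$ and $|g_t'(z)|=O(e^{-|z|})$. It follows that

$$|g_t'*\nu_t(z)|=O(1/N)\big(e^{-|z|}+e^{-|z-N\delta_t|}\big).$$

Convolving with one more factor of $\nu$ gives a uniform bound $O(N^{-2})$. Hence $\|f'*\nu\|_\infty=O(N^{-2})$.

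On the dense open set $\bigcap_{y\in\operatorname{supp}\nu}(\mathcal O+y)$ we have $f'*\nu=f*\nu$. By continuity, $f*\nu=O(N^{-2})$ everywhere. But $f*\nu$ has half its mass in an interval of length $O(N)$, a contradiction for large $N$. ∎

## 6. Proposed Privacy Mechanism

Let $f$ be admissible. On a fine lattice $f$ almost tiles, and the defect is the *ripple*

$$\rho_t=P_tf-1.$$

We give each quantizer a copy of $f$ and pass its ripple to the other quantizers. A function of the form $(I-\tau_v)g$ with $v\in\Lambda_s$ has zero periodization over $\Lambda_s$, so quantizer $s$ can receive it without any change to its own ripple.

Fix $\delta>0$. For each $t$ we choose vectors $v_{t,1},\ldots,v_{t,q}$, where $v_{t,j}$ lies in a lattice $\Lambda_{\sigma(t,j)}$ with $\sigma(t,j)\ne t$. We use three designs.

- **(a) Scalar data** ($k=3$, $q=2$). Let $\alpha=2^{1/3}$, $\delta_t=\alpha^{t-1}\delta$, $\Lambda_t=\delta_t\mathbb Z$ and $v_{t,j}=\alpha^j\delta_t$. Since $\alpha^3=2$, we can take $\sigma(t,j)\equiv t+j\pmod 3$.
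- **(b) Vector data** ($n\ge2$, $k=2$, $q=n$). Let $\Lambda_1=\delta\mathbb Z^n$ and $\Lambda_2=\delta A\mathbb Z^n$. The $v_{1,j}$ are the columns of $\delta A$, and the $v_{2,j}$ are the columns of $\delta I$. Here $A=\kappa Q$, where $Q$ is a uniformly random orthogonal matrix and $\log_2\kappa\sim\mathrm{Unif}(0,1)$ is independent of $Q$. The matrix is chosen once, when the mechanism is designed.
- **(c) Planar Laplace noise** ($n=2$, $f\propto e^{-\epsilon|z|}$). This is design (b) with $A$ fixed to be the rotation by $45^\circ$.

Suppose that we have continuous $\Lambda_t$-periodic functions $u_{t,j}$ with

$$\rho_t=\sum_{j=1}^q(I-\tau_{v_{t,j}})u_{t,j}.\tag{3}$$

Let $\chi_t=f/P_tf$, and define

$$h_{t,j}=(I-\tau_{v_{t,j}})(\chi_tu_{t,j}),\qquad f_t=f-\sum_jh_{t,j}+\sum_{(s,j):\,\sigma(s,j)=t}h_{s,j}.\tag{4}$$

**Proposition 8.** *The functions (4) satisfy $\frac1k\sum_tf_t=f$ and $P_tf_t\equiv1$.*

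*Proof.* Each $h_{t,j}$ is subtracted once and added once, which gives the first identity. Since $P_t(\chi_tu_{t,j})=u_{t,j}$, equation (3) gives $\sum_jP_th_{t,j}=\rho_t$. If $\sigma(s,j)=t$, then $v_{s,j}\in\Lambda_t$ and $P_th_{s,j}=0$. Hence $P_tf_t=(1+\rho_t)-\rho_t=1$. ∎

It remains to solve (3). Fix $t$ and write $\tau_j=\tau_{v_{t,j}}$. For $N=1,2,4,\ldots$, define the commuting operators

$$B_{t,N}=\prod_{j=1}^q\Big(\frac1N\sum_{i=0}^{N-1}\tau_j^i\Big)^3,\qquad F_j=\frac{I+\tau_j^N}2,$$

$$R_{t,j,N}=\frac12\Big(\sum_{i=0}^{N-1}\tau_j^i\Big)(I+F_j+F_j^2)\prod_{i<j}F_i^3.$$

We have $B_{t,1}=I$ and $B_{t,2N}=B_{t,N}\prod_jF_j^3$. Telescoping the product gives

$$B_{t,N}-B_{t,2N}=\sum_j(I-\tau_j)R_{t,j,N}B_{t,N}.\tag{5}$$

Accordingly, we set

$$u_{t,j}=\sum_{N=1,2,4,\ldots}R_{t,j,N}B_{t,N}\,\rho_t.\tag{6}$$

The proposed mechanism is (2), with $f_t$ given by (4) and (6). The next theorem is proved in the Appendix.

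**Theorem 9.** *Let $f$ be admissible, $\ell>1$ and $\eta=\min\{\ell-1,1\}$. In designs (a) and (c), let $\delta\le c\eta/\epsilon$. In design (b), let $\delta\le n^{-C}\eta/\epsilon$. Then the series (6) converge uniformly and solve (3), the $f_t$ are positive, and the mechanism realizes $f$ with decoder privacy $\ell\epsilon$.*

*In design (b), this conclusion holds with probability at least $1/2$ over $A$, and hence for some fixed $A$.*

The next result, also proved in the Appendix, explains what the third scalar quantizer contributes.

**Proposition 10.** *Let $f$ be admissible on $\mathbb R$, and let $\epsilon\delta\le c$. A 2-quantizer mechanism with steps $\delta$ and $\sqrt2\,\delta$ realizes $f$, and the decoder's log-likelihood ratio between $x$ and $x'$ is at most $\epsilon|x-x'|+C(\epsilon\delta)^2$.*

Thus two quantizers give exact noise, and even ordinary differential privacy at a fixed sensitivity. The third is needed to make the privacy loss proportional to the distance at all scales.

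The user transmits the integer coordinates of $M$. We take the dither uniform on the cubic cell centred at $0$.

**Proposition 11.** *For Laplace noise in any norm, signed Elias delta coding [16] of the coordinates has expected length at most*

$$nL\Big(\log_2\Big(\frac{2(\|x\|+n/\epsilon)}\delta+2\Big)\Big)\ \text{bits},\qquad L(s)=s+2\log_2(s+1)+1.$$

*Proof.* An integer $j_i$ costs at most $L(\log_2(2|j_i|+1))$ bits. The coordinate vector $j$ of $M=\hat X-U$ satisfies $\frac1n\sum_i|j_i|\le|j|/\sqrt n\le\|\hat X\|/\delta+1/2$. Apply Jensen's inequality and $\mathbb E\|\hat X-x\|=n/\epsilon$. ∎

## 7. Algorithms

For scalar Laplace noise, the encoder can be written in the same form as DQL: add a local noise, then round. The Appendix shows that $\ln(f_t/f)$ is $\epsilon$-Lipschitz, so $f_t$ is unimodal with mode $0$. By the tiling property,

$$H_t(z):=\delta_t\sum_{j\ge0}f_t\big(z-(j+\tfrac12)\delta_t\big)=1-\delta_t\sum_{j\ge0}f_t\big(z+(j+\tfrac12)\delta_t\big).$$

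The first expression is nondecreasing for $z\le0$ and the second for $z\ge0$, so $H_t$ is a distribution function. Since $H_t(z+\delta_t/2)-H_t(z-\delta_t/2)=\delta_tf_t(z)$, the following procedure implements (2).

1. Both parties draw $T\sim\mathrm{Unif}\{1,2,3\}$ and $U\sim\mathrm{Unif}(-\delta_T/2,\delta_T/2)$ from the shared randomness.
2. The user privately draws $V\sim H_T$ and sends $j=\mathrm{round}((x+V-U)/\delta_T)$.
3. The decoder outputs $\delta_Tj+U$.

If $x\in[0,b]$, this can be made a fixed-length code. When $\delta_Tj+U$ lies below $0$ or above $b$, the user sends one of two overflow symbols. The decoder then outputs $-W$ or $b+W$, respectively, where $W$ is an independent exponential variable with mean $1/\epsilon$.

The Laplace tails are memoryless, so the output distribution is unchanged. Decoder privacy is preserved by postprocessing. At most $b/\delta+3$ symbols are used.

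## 8. Evaluation

We compare this fixed-length code analytically with all mechanisms that use shared randomness, including those that use no lattices.

**Theorem 12.** *Let $1<\ell\le2$. Let $K$ be the least message alphabet size of a mechanism that, for data in $[0,b]$, has exact Laplace noise and decoder privacy $\ell\epsilon$. Then*

$$\frac{\epsilon b}{4(\ell-1)}-1\le K\le\frac{C\epsilon b}{\ell-1}+3.$$

*The code of Section 7 attains the upper bound.*

*Proof.* For the upper bound, take $\delta=c(\ell-1)/\epsilon$.

For the lower bound, absorb any randomness of the decoder into $S$, and take the continuous version of $p$ from the proof of Lemma 5. Let $F(y,x)=\mathbb P(\hat X>y\mid x,S)$ and $\phi(x)=F(x,x)$. Given $S$, the possible outputs cut $[0,b]$ into at most $K+1$ intervals. Inside each interval $\phi$ is Lipschitz, and privacy gives

$$|\phi'|\le\ell\min\{\phi,1-\phi\}=\ell\big(\tfrac12-|\phi-\tfrac12|\big).\tag{7}$$

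The quotient $(F(x,x+s)-F(x,x))/s$ is bounded and tends to $\phi'(x)$ for almost every $x$ as $s\to0$. Its expectation tends to $1/2$, the Laplace density at $0$. So the increments $J_i$ of $\phi$ over the intervals satisfy

$$\mathbb E\sum_iJ_i=\mathbb E\int_0^b\phi'=\frac b2.$$

By (7), $\mathbb E\int_0^b|\phi-\frac12|\le b(\ell-1)/(2\ell)$. On the $i$-th interval,

$$\int|\phi-\tfrac12|\ge\frac2\ell\int|\phi-\tfrac12|\,|\phi'|\ge\frac{J_i^2}{2\ell}.$$

The Cauchy–Schwarz inequality now gives $b(\ell-1)\ge\mathbb E\sum_iJ_i^2\ge b^2/(4(K+1))$. ∎

## 9. Conclusion and Discussions

Exact Laplace noise with metric privacy against the decoder takes three dithered quantizers on the line, and two in every higher dimension and every norm. On a bounded interval, the resulting scalar code is optimal up to a constant number of bits.

The constants in Theorem 9 are not optimized, and we do not claim a shorter average length than DQL at practical parameters. In design (b), a suitable matrix is shown to exist but is not exhibited, and the encoder involves $n$-dimensional lattice sums. An explicit pair of lattices with an efficient encoder in high dimension remains to be found.

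## Appendix: Proofs of Theorem 9 and Proposition 10

Let $\epsilon=1$. By the choice of constants we may assume $\sqrt n\,\delta\le1/4$. Each $\Lambda_t$ is a cubic lattice with side $\delta_t\in[\delta,2\delta]$, and $|v_{t,j}|\le4\delta\le1$. Sums over $N$ run over $1,2,4,\ldots$.

### A.1 Bounds on the ripple

Modulo $\Lambda_t$, any two points are within distance $\sqrt n\,\delta\le1/4$. So a $\Lambda_t$-periodic function $G$ with mean zero satisfies

$$\|G\|_\infty\le\tfrac14\mathrm{Lip}(G).\tag{8}$$

Likewise, $P_tf$ has mean $1$ and $\ln P_tf$ is $1$-Lipschitz, so $|\ln P_tf|\le1/4$. For $|y|\le1$, the function $z\mapsto\chi_t(z+y)/f(z)$ is therefore at most $e^{5/4}$, and its logarithm is $3$-Lipschitz. Hence

$$\|(\tau_y\chi_t)/f\|_\infty\le4,\qquad\mathrm{Lip}\big((\tau_y\chi_t)/f\big)\le12.\tag{9}$$

Call $G$ *semiconcave* if $G(z)-2|z|^2$ is concave. Summing (1) over the lattice gives $D_y\rho_t\le4|y|^2$ for $|y|\le1$, so $\rho_t$ is semiconcave. So is $B_{t,N}\rho_t$, which is an average of its translates.

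At any point of differentiability, a semiconcave $G$ satisfies

$$G(z+y)\le G(z)+\nabla G(z)\cdot y+2|y|^2.\tag{10}$$

Apply this to $\rho_t$, with $\pm y$ ranging over an orthogonal basis of $\Lambda_t$. Each component of $\nabla\rho_t$ in that basis is at most $2\delta_t$ in absolute value, so

$$\mathrm{Lip}(B_{t,N}\rho_t)\le\mathrm{Lip}(\rho_t)\le4\sqrt n\,\delta.\tag{11}$$

### A.2 Reduction to one sum

Define

$$\Gamma_t=\sum_NN\,\mathrm{Lip}(B_{t,N}\rho_t),\qquad\Gamma=\sum_t\Gamma_t.$$

We claim that the conclusion of Theorem 9 holds whenever

$$42\,q\,\Gamma\le\eta/\sqrt n.\tag{12}$$

The operator $R_{t,j,N}$ is a nonnegative combination of translations with total weight $3N/2$. By (8), the series (6) converges uniformly, with $\mathrm{Lip}(u_{t,j})\le\frac32\Gamma_t$ and $\|u_{t,j}\|_\infty\le\frac38\Gamma_t$. Also $B_{t,N}\rho_t\to0$ uniformly, so summing (5) over $N$ gives (3).

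By (9),

$$\|h_{t,j}/f\|_\infty\le3\Gamma_t,\qquad\mathrm{Lip}(h_{t,j}/f)\le2\big(4\cdot\tfrac32+12\cdot\tfrac38\big)\Gamma_t=21\Gamma_t.$$

Thus $\|f_t/f-1\|_\infty\le3q\Gamma\le1/2$ and $\mathrm{Lip}(\ln(f_t/f))\le42q\Gamma\le\eta/\sqrt n$. Since $|z|\le\sqrt n\|z\|$, the function $\ln f_t$ is $(1+\eta)$-Lipschitz with respect to $\|\cdot\|$. Proposition 8 and Lemma 5(a) prove the claim.

It therefore suffices to show that $\Gamma\le C\delta$ in designs (a) and (c), and that $\mathbb E\Gamma\le n^C\delta$ in design (b). In the latter case Markov's inequality gives (12) with probability at least $1/2$.

### A.3 A smoothing inequality

The Fourier series of $\nabla\rho_t$ need not converge absolutely. Semiconcavity allows us to damp its high frequencies, much as monotonicity does in the Erdős–Turán inequality.

**Lemma 13.** *If $G$ is lattice-periodic and semiconcave, with Fourier coefficients $c_\xi$, then for every $r>0$,*

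$$\mathrm{Lip}(G)\le32n\Big(r+\sum_\xi|\xi|\,|c_\xi|\,e^{-r^2|\xi|^2}\Big).$$

*Proof.* Let $Z$ be a standard Gaussian vector and $G_r(z)=\mathbb EG(z+rZ)$. Then

$$L_r:=\mathrm{Lip}(G_r)\le2\pi\sum_\xi|\xi|\,|c_\xi|\,e^{-r^2|\xi|^2}.$$

Average the inequalities $D_yG(z)\le4|y|^2$ and $D_yG(z+y)\le4|y|^2$ over $y=rZ$. This gives

$$G_r-2nr^2\le G\le2G_r-G_{2r}+4nr^2.$$

Since $G_{2r}(z)=\mathbb EG_r(z+\sqrt3\,rZ)$, we have $|G_r-G_{2r}|\le\sqrt{3n}\,rL_r$. Hence $\|G-G_r\|_\infty\le4nr^2+\sqrt{3n}\,rL_r$.

Now apply (10) with $y$ of length $r$ and opposite to $\nabla G(z)$:

$$r|\nabla G(z)|\le G(z)-G(z+y)+2r^2\le rL_r+2\|G-G_r\|_\infty+2r^2.$$

So $|\nabla G|\le5nL_r+10nr$ almost everywhere, which proves the lemma. ∎

The ripple $\rho_t$ has Fourier coefficients $\hat f(\xi)$ for $\xi\in\Lambda_t^*\setminus\{0\}$. The operator $B_{t,N}$ multiplies each of them by a number of modulus $w_N(\xi\cdot v_{t,1},\ldots,\xi\cdot v_{t,q})$, where

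$$w_N(\theta)=\prod_{j=1}^q\Big|\frac{\sin\pi N\theta_j}{N\sin\pi\theta_j}\Big|^3.$$

Each factor is at most $1$. The bound $|\sin\pi\theta_j|\ge2\langle\theta_j\rangle$ and Parseval's identity give

$$w_N(\theta)\le\min\{1,(2N\langle\theta\rangle)^{-3}\},\qquad\int_{[0,1]^q}w_N\le N^{-q}.\tag{13}$$

Substitute $\xi=\omega/\delta$, and put $a(\omega)=\delta^{-2}|\omega|\,|\hat f(\omega/\delta)|$. Lemma 13 with $r=\delta N^{-4/3}$ yields

$$\mathrm{Lip}(B_{t,N}\rho_t)\le32n\delta\,(N^{-4/3}+Y_{t,N}),\tag{14}$$

where

$$Y_{t,N}=\sum_{\omega\in\delta\Lambda_t^*\setminus\{0\}}a(\omega)\,e^{-|\omega|^2/N^{8/3}}\,w_N\big((\omega\cdot v_{t,j}/\delta)_j\big).$$

### A.4 Designs (a) and (c)

Here $q=2$. Let $\Theta\subset\mathbb R^2/\mathbb Z^2$ contain $0$ and be $\gamma$-separated with respect to $\langle\cdot\rangle$. For every $s>0$, at most $9s^2/\gamma^2$ of its nonzero points have $\langle\theta\rangle\le s$. Integrating over the level sets of $w_N$ and using (13), we obtain

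$$\sum_{\theta\in\Theta\setminus\{0\}}w_N(\theta)\le\int_0^1\frac{9u^{-2/3}}{(2N\gamma)^2}\,du\le\frac7{(N\gamma)^2}.\tag{15}$$

*Design (a).* Since $\int D_yf=0$, inequality (1) gives $\|D_yf\|_1\le4|y|^2$. Also $\widehat{D_yf}(\xi)=-4\sin^2(\pi\xi\cdot y)\hat f(\xi)$. Both facts hold in every dimension. For $n=1$, letting $y\to0$ gives

$$|\hat f(\xi)|\le(\pi\xi)^{-2}.\tag{16}$$

The frequencies are $\omega=m\delta/\delta_t$ with $m\in\mathbb Z\setminus\{0\}$, so $|\omega|\ge|m|/2$ and $a(\omega)\le1/|m|$. For all three values of $t$, the argument of $w_N$ is $\theta_m=(m\alpha,m\alpha^2)$.

We recall the classical proof (see [17]) that $\langle\theta_m\rangle\ge c|m|^{-1/2}$. Let $p_1=m\alpha+r_1$ and $p_2=m\alpha^2+r_2$ be the nearest integers. The algebraic integer $p_2+p_1\alpha+m\alpha^2$ is nonzero and has size $O(|m|)$. Its other two conjugates are $r_2+e^{\pm2\pi i/3}\alpha r_1$. The product of all three is a nonzero integer, so $1\le C|m|\langle\theta_m\rangle^2$.

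Consequently the points $\theta_m$ with $|m|<2R$ are $cR^{-1/2}$-separated. By (15), the block $R\le|m|<2R$ contributes at most

$$\frac1R\cdot\frac{CR}{N^2}\,e^{-R^2/(4N^{8/3})}$$

to $Y_{t,N}$. Summing over $R=1,2,4,\ldots$ gives $Y_{t,N}\le CN^{-2}\ln(2N)$. By (14), $\Gamma\le C\delta$.

*Design (c).* Now $\hat f(\xi)=(1+4\pi^2|\xi|^2)^{-3/2}$, so $a(\omega)\le|\omega|^{-2}$. The frequencies are indexed by $m\in\mathbb Z^2\setminus\{0\}$, with $|\omega|=|m|$. Up to signs and order, the argument of $w_N$ is $((m_1+m_2)/\sqrt2,\,(m_1-m_2)/\sqrt2)$.

At least one of $m_1\pm m_2$ is nonzero. For integers $j\ne0$ we have $\langle j/\sqrt2\rangle\ge c/|j|$, because $|j^2-2p^2|\ge1$ for every integer $p$. So the arguments with $|m|<2R$ are $c/R$-separated. By (15), the block $R\le|m|<2R$ contributes at most $R^{-2}\cdot CR^2N^{-2}e^{-R^2/N^{8/3}}$. Again $\Gamma\le C\delta$.

### A.5 Design (b)

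Let $\Phi(\omega)=a(\omega)e^{-|\omega|^2/N^{8/3}}\mathbf 1\{|\omega|\ge1/2\}$. With $m$ ranging over $\mathbb Z^n\setminus\{0\}$,

$$Y_{1,N}=\sum_m\Phi(m)\,w_N(A^{\mathsf T}m),\qquad Y_{2,N}=\sum_m\Phi(A^{-\mathsf T}m)\,w_N(A^{-\mathsf T}m).$$

We will use repeatedly that a ball of radius $2R\ge1$ contains at most $(6R)^n$ points of any translate of $\mathbb Z^n$.

*Step 1: sums of $\Phi$ over shifted grids.* Let $y$ have length $\beta\le\delta$ and point along the $j$-th axis. By (1), $|D_yf|\le4\beta^2f-D_yf$. Together with (11), this gives

$$P_1|D_yf|\le8\beta^2+2\beta\,\mathrm{Lip}(\rho_1)\le16\sqrt n\,\beta\delta.$$

The mean of $P_1|D_yf|$ over a cell is $\|D_yf\|_1\le4\beta^2$, so its mean square is at most $64\sqrt n\,\beta^3\delta$. For any $\theta\in\mathbb R^n$, apply Parseval's identity to the periodization of $e^{-2\pi i\theta\cdot z/\delta}D_yf(z)$:

$$\sum_{\omega\in\mathbb Z^n+\theta}16\sin^4(\pi\beta\omega_j/\delta)\,|\hat f(\omega/\delta)|^2\le64\sqrt n\,\beta^3\delta.$$

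Let $R\in\{\frac12,1,2,\ldots\}$ and $\beta=\delta/(4R)$. On the shell $R\le|\omega|<2R$,

$$\sum_j16\sin^4(\pi\beta\omega_j/\delta)\ge\sum_j\omega_j^4/R^4\ge1/n.$$

Summing over $j$, we find that the sum of $|\hat f(\omega/\delta)|^2$ over the points of $\mathbb Z^n+\theta$ in the shell is at most $n^{5/2}\delta^4R^{-3}$. By the Cauchy–Schwarz inequality, the sum of $a(\omega)$ over these points is at most

$$2R\cdot n^{5/4}R^{-3/2}\cdot(6R)^{n/2}=2n^{5/4}6^{n/2}R^{(n-1)/2}.$$

Now sum over $R$. For $R\le N^{4/3}$ the series is geometric. For larger $R$, use $e^{-s^2}\le n!\,s^{-2n}$ with $s=R/N^{4/3}$. We obtain

$$\sup_\theta\sum_{\omega\in\mathbb Z^n+\theta}\Phi(\omega)\le n^{Cn}N^{2(n-1)/3}.\tag{17}$$

*Step 2: averaging over $A$.* The vector $A^{\mathsf T}m$ lies in the shell $|m|\le|y|\le2|m|$, and $A^{-\mathsf T}m$ lies in the shell $|m|/2\le|y|\le|m|$. On its shell, each has density

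$$\frac1{(\ln2)\,nV_n|y|^n}\le\Big(\frac{\sqrt n}{2|y|}\Big)^n,$$

where $V_n\ge(2/\sqrt n)^n$ is the volume of the unit ball. The count of grid points in a ball now has two consequences:

- The density of $A^{\mathsf T}m$ modulo $\mathbb Z^n$ is at most $(3\sqrt n)^n$.
- The sum over $m\ne0$ of the densities of $A^{-\mathsf T}m$ is at most $(3\sqrt n)^n$ at every point.

Therefore

$$\mathbb EY_{1,N}\le(3\sqrt n)^n\sum_m\Phi(m)\int_{[0,1]^n}w_N,$$

$$\mathbb EY_{2,N}\le(3\sqrt n)^n\int_{[0,1]^n}w_N(\theta)\sum_{\omega\in\mathbb Z^n+\theta}\Phi(\omega)\,d\theta.$$

By (13) and (17), there is an absolute constant $C_1$ such that, for $t=1,2$,

$$N\,\mathbb EY_{t,N}\le n^{C_1n}N^{-(n-1)/3}\le\big(n^{C_1}N^{-1/6}\big)^n.$$

The decay in $N$ is where $n\ge2$ is essential.

*Step 3: summing over $N$.* Let $N_0=n^{12C_1}$. For $N\ge N_0$ the last bound is at most $N^{-1/6}$, so by (14) these terms contribute at most $Cn\delta$ to $\mathbb E\Gamma$. By (11), the terms with $N<N_0$ contribute at most $16N_0\sqrt n\,\delta$. Hence $\mathbb E\Gamma\le n^C\delta$, which completes the proof of Theorem 9. ∎

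### A.6 Proof of Proposition 10

Let $\delta_1=\delta$, $\delta_2=\sqrt2\,\delta$ and $q=1$. Take $v_{t,1}=\sqrt2\,\delta_t$, which lies in the other lattice. Define

$$u_{t,1}(z)=\sum_{m\ne0}\frac{\hat f(m/\delta_t)}{1-e^{2\pi im\sqrt2}}\,e^{2\pi imz/\delta_t}.$$

The points $m\sqrt2$ with $|m|<2R$ are $c/R$-separated modulo $1$. Hence

$$\sum_{R\le|m|<2R}\frac1{\langle m\sqrt2\rangle}\le CR\ln(2R).$$

By (16), the series converges absolutely and $\|u_{t,1}\|_\infty\le C\delta^2$. Comparing Fourier coefficients shows that it solves (3).

By (9), the functions (4) satisfy $|f_t/f-1|\le C\delta^2$. They are positive for small $\delta$, so Proposition 8 and Lemma 5(a) show that (2) realizes $f$. Finally, $|\ln f_t(z)-\ln f_t(z')|\le|z-z'|+C\delta^2$, which is the stated bound on the log-likelihood ratio. ∎
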